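# Worst-Case Quality of Stationary Points for a Class of Two-Term Error Functions Related to NMF

Claude

*Autonomous unpublished manuscript*

***Abstract*—Convergence theorems for multiplicative updates in nonnegative matrix factorization (NMF) deliver a stationary point but do not say how good it is. We ask whether a stationary point with $r$ components and a positive product can be worse than the best approximation with one component, and by how much. We treat error functions made of an unweighted term of degree $p$ and a data-weighted term of degree $q<p$. Such points are never worse, for all data and all $r$, exactly when $p\in\{1,2\}$ and $q\le p/2$. Among the $\beta$-divergences this singles out Euclidean distance and I-divergence. We also determine when the loss is bounded by a function of $r$ alone. In all remaining bounded cases it grows polynomially in $r$, and for $p<1$ we find its exact order. In the bounded cases with $p>0$, we derive a guarantee relative to the global optimum for the stationary points sought by the modified multiplicative update.**

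## I. Introduction

NMF approximates a nonnegative $m\times n$ matrix $X$ by a product $Y=WH$ of nonnegative matrices of sizes $m\times r$ and $r\times n$. The multiplicative updates of Lee and Seung [1] for Euclidean distance and I-divergence have been extended to many other error functions. Takahashi and Seki [2] observed that most of these have the form

$$a_1\Big(\sum_{ij}b_{1ij}Y_{ij}^{c_1}\Big)^{d_1}+a_2\Big(\sum_{ij}b_{2ij}Y_{ij}^{c_2}\Big)^{d_2}.\tag{1}$$

They gave conditions under which the update, modified to keep all variables at least $\epsilon$, has only stationary limit points. Related convergence theorems appear in [3]–[6].

We study the quality of stationary points as a function of the exponents in (1). We take $b_{1ij}=1$, write $p=c_1>q=c_2$, and consider

$$\text{minimize }\ D(Y)=\sum_{ij}\Big(\frac{Y_{ij}^p}{p}-B_{ij}\frac{Y_{ij}^q}{q}\Big)\quad\text{subject to }\ Y=WH,\ W\ge0,\ H\ge0.\tag{2}$$

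Here $B\ne0$ is nonnegative, and $y^0/0$ stands for $\ln y$. The $\beta$-divergence, in the convention of [7], has $(p,q)=(\beta,\beta-1)$ and $B=X$. The $\alpha$-divergence with $\alpha>0$ has $(p,q)=(1,1-\alpha)$ and $B_{ij}=X_{ij}^\alpha$.

The least one would ask of a solution with $r$ components is that it fit as well as the best solution with one. *For which exponents does stationarity guarantee this, and how badly can it fail for the others?*

Finding a global optimum is NP-hard already for Euclidean distance and $r=2$ [8]. Among results on stationary points, the closest earlier ones concern $r=1$. Ho, Van Dooren and Blondel [9] described the rank-one stationary points for Euclidean distance, and for general $r$ gave an identity and lower bounds for the error. For $r=1$ and $0<q\le p/2$, problem (2) is an operator-norm problem, whose positive critical point is unique and optimal for positive data [10], [11]. Other landscape results assume a planted solution [12], [13]. We know of no published classification for arbitrary data and arbitrary $r$.

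Our upper bounds use the classical Schur test and Perron–Frobenius theorem, in the spirit of [10], [11], and the lifting to three indices familiar from the EM algorithm [14]. For Euclidean distance they reduce to a short Perron–Frobenius argument. The main work concerns the rest of the $(p,q)$-plane, above all the construction of bad stationary points.

## II. Main Results

Powers, quotients and inequalities of matrices are entrywise, and $\|\cdot\|_p$ is the entrywise $\ell_p$ (quasi-)norm. For a probability matrix $P$, let
$$\mathcal M_c(F;P)=\Big(\sum_{ij}P_{ij}F_{ij}^c\Big)^{1/c},$$
with the weighted geometric mean at $c=0$. This is nondecreasing in $c$. With $U$ the uniform probability matrix, we measure the error of $Y>0$ by

$$\rho(Y)=\frac{\mathcal M_p(Y;U)}{\mathcal M_q\big(Y;B/\sum_{ij}B_{ij}\big)}.$$

This is the scale-free form of $D$, as the $\gamma$-divergence [15] is of the $\beta$-divergence. Indeed, $D$ is an increasing function of the numerator minus an increasing function of the denominator. Hence $\min_{t>0}D(tY)$ is a strictly increasing function of $\rho(Y)$. Let $\rho_r$ be the infimum of $\rho(WH)$ over positive factors with inner dimension $r$.

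Put $G_{ij}=Y_{ij}^{p-1}-B_{ij}Y_{ij}^{q-1}$. By a *stationary point* of (2) we always mean a pair $W,H\ge0$ with **positive product** $Y=WH$ that satisfies the KKT conditions

$$GH^T\ge0,\qquad W^TG\ge0,\qquad \sum_{ij}G_{ij}Y_{ij}=0.\tag{3}$$

The last equation says that $t=1$ minimizes $D(tY)$. Thus $\rho(Y)\le\rho_1$ if and only if $D(Y)\le D(Z)$ for every positive rank-one $Z$. Define

$$\Lambda_r=\sup\ \rho(WH)/\rho_1,$$

where the supremum is over all $m,n,B$ and all stationary points with inner dimension $r$. Clearly $\Lambda_1\ge1$, and appending zero components shows that $\Lambda_r$ is nondecreasing. For $p\ge1$, set

$$\tau=\min(1,p-1)\,|p-2|/p .$$

*Theorem 1:* Let $q<p$. The following statements hold with constants $c>0$ depending only on $p$ and $q$.

1) If $p<0$ or $q>\min(1,p/2)$, then $\Lambda_r=\infty$ for all $r\ge2$.
2) If $0\le p<1$ and $q\le0$, then $cr\le\Lambda_r\le r$.
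3) If $0<p<1$ and $0<q\le p/2$, then $cr^{1/p}\le\Lambda_r\le r^{1/p}$.
4) If $p\ge1$ and $q\le\min(1,p/2)$, then $\Lambda_r\le r^{2\tau}$. If also $p\notin\{1,2\}$, then $\Lambda_r\ge cr^a$ for some $a=a(p)>0$. When $q>0$ one can take $a=\tau/4$.

The lower bounds remain valid when $B$ is required to be positive.

*Corollary 1:* Let $q<p$. Every stationary point is at least as good as the best rank-one approximation, for all data and all $r$, if and only if $p\in\{1,2\}$ and $q\le p/2$.

Table I lists the consequences for standard error functions.

**TABLE I.** Worst-case ratio for $r\ge2$.

| Error function | $\Lambda_r$ |
|---|---|
| $\beta$-divergence, $\beta<0$ or $\beta>2$ | $\infty$ |
| $\beta$-divergence, $0\le\beta<1$ (includes Itakura–Saito) | $\Theta(r)$ |
| I-divergence ($\beta=1$), Euclidean distance ($\beta=2$) | $1$ |
| $\beta$-divergence, $1<\beta<2$ | between $cr^{\tau/4}$ and $r^{2\tau}$, with $\tau=(\beta-1)(2-\beta)/\beta$ |
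| $\alpha$-divergence, $0<\alpha<1/2$ | $\infty$ |
| $\alpha$-divergence, $\alpha\ge1/2$ | $1$ |

The modified update of [2] addresses (2) with the constraints $W,H\ge\epsilon$. Let $\mathcal S_\epsilon$ be the set of KKT points of that problem. For $p>0$ put

$$C_r=\begin{cases}r^{1/p},&p<1,\\ r^{2\tau},&p\ge1,\end{cases}\qquad \gamma=\max\Big(\frac2p-1,\ \frac1p,\ 1-\frac1p\Big).$$

*Theorem 2:* Let $p>0$ and $q\le\min(1,p/2)$, and fix $B$ and $r$. As $\epsilon\to0$, uniformly over $(W,H)\in\mathcal S_\epsilon$,

$$\rho(WH)\le\big(1+O(\epsilon^{\min(1,p)})\big)\,C_r\,\rho_1 .$$

Moreover, $\rho_1\le r^\gamma\rho_r$.

Wherever the convergence theorems of [2]–[4] apply, this bounds the error of every limit point of the modified update, from every initial solution, in terms of the global optimum. The limiting factor $C_rr^\gamma$ depends on neither the data nor its size.

Theorem 1 is proved in Sections III and IV, and Theorem 2 in Section V.

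## III. Proof of the Upper Bounds

For $Y>0$ define

$$S_1=\sum_{ij}Y_{ij}^p,\quad S_2=\sum_{ij}B_{ij}Y_{ij}^q,\quad P_{ij}=\frac{Y_{ij}^p}{S_1},\quad Q_{ij}=\frac{B_{ij}Y_{ij}^q}{S_2}.$$

For every positive $Z$, the definitions give

$$\frac{\rho(Y)}{\rho(Z)}=\frac{\mathcal M_q(Z/Y;Q)}{\mathcal M_p(Z/Y;P)}.\tag{4}$$

For $p>0$ the denominator equals $\|Z\|_p/\|Y\|_p$. With $\kappa=S_1/S_2$, the two inequalities in (3) read

$$(Q/Y)H^T\le\kappa\,(P/Y)H^T,\qquad W^T(Q/Y)\le\kappa\,W^T(P/Y).\tag{5}$$

They imply $\kappa\ge1$, and stationarity means (5) with $\kappa=1$.

The outer constants in (1) play no role here. If $b_{1ij}=1$ and $a_1c_1d_1>0>a_2c_2d_2$ as in [2], the gradient of (1) is a positive multiple of $P/Y$ minus a positive multiple of $Q/Y$. Complementarity makes the two multiples equal, so its stationary points are rescalings of those of (2).

Let $w_k$ be the $k$-th column of $W$ and $h_k$ the $k$-th row of $H$. Put $\pi_{ijk}=W_{ik}H_{kj}/Y_{ij}$, so that $\sum_k\pi_{ijk}=1$. Terms with $\pi_{ijk}=0$ are omitted from all sums.

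*Lemma 1:* If $q\le0\le p$, then $\Lambda_r\le r$.

*Proof:* By (5) with $\kappa=1$, the $(i,k)$- and $(j,k)$-marginals of $Q_{ij}\pi_{ijk}$ are at most those of $P_{ij}\pi_{ijk}$. Both arrays have total mass one, so the marginals agree. In particular, $\sum(P_{ij}-Q_{ij})\ln Z_{ij}=0$ for positive rank-one $Z$. Also,

$$\ln Y_{ij}=\sum_k\pi_{ijk}(\ln W_{ik}+\ln H_{kj})+E_{ij},\qquad E_{ij}=-\sum_k\pi_{ijk}\ln\pi_{ijk}\in[0,\ln r].$$

Comparing both means in (4) with geometric means gives

$$\ln\frac{\rho(Y)}{\rho(Z)}\le\sum_{ij}(P_{ij}-Q_{ij})\ln Y_{ij}=\sum_{ij}(P_{ij}-Q_{ij})E_{ij}\le\ln r.\qquad∎$$

*Lemma 2:* Let $p>0$ and $Y=WH>0$ with $W,H\ge0$. There are positive vectors $u,v$ with $Y\le uv^T$ and $\|u\|_p\|v\|_p\le r^\gamma\|Y\|_p$. Consequently $\rho_1\le r^\gamma\rho_r$.

*Proof:* Drop null components and rescale so that $\|w_k\|_p=\|h_k\|_p$. Let $u_i$ and $v_j$ be the $\ell_p$ norms of row $i$ of $W$ and column $j$ of $H$. Then

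$$\|u\|_p^p\|v\|_p^p=\Big(\sum_k\|w_k\|_p^p\Big)^2\le r\sum_{ijk}(W_{ik}H_{kj})^p\le r^{1+\max(0,1-p)}\|Y\|_p^p .$$

By Cauchy–Schwarz, $Y_{ij}\le r^{\max(0,1-2/p)}u_iv_j$. Absorbing this factor into $u$ proves the first claim. The second follows because $\mathcal M_q$ is nondecreasing in each entry. ∎

We use the Schur test in the following form. Suppose that $M\ge0$, that $u,v,\xi,\eta>0$, and that $(Mv)_i\le\sigma\xi_iu_i$ and $(M^Tu)_j\le\sigma\eta_jv_j$ for all $i,j$. Then

$$\sum_{ij}M_{ij}f_ig_j\le\sigma\Big(\sum_i\xi_if_i^2\Big)^{1/2}\Big(\sum_j\eta_jg_j^2\Big)^{1/2}.\tag{6}$$

This is Cauchy–Schwarz applied to $f_i\sqrt{v_j/u_i}$ and $g_j\sqrt{u_i/v_j}$.

*Lemma 3:* Assume (5). Let $T=WCH>0$ with $C\ge0$, and suppose that $P_{ij}/Y_{ij}\le\xi_iT_{ij}\eta_j$ with $\xi,\eta>0$. Then (6) holds for $M=Q/Y$ and $\sigma=\kappa\sigma_T$, where $\sigma_T$ is the spectral norm of $(\xi_i^{1/2}T_{ij}\eta_j^{1/2})$.

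*Proof:* By the Perron–Frobenius theorem there are $u,v>0$ with $\sum_jT_{ij}\eta_jv_j=\sigma_Tu_i$ and $\sum_iT_{ij}\xi_iu_i=\sigma_Tv_j$. Hence $u$ is a nonnegative combination of the $w_k$, and $v$ is one of the $h_k$. So (5) gives $(Mv)_i\le\kappa\sigma_T\xi_iu_i$ and $(M^Tu)_j\le\kappa\sigma_T\eta_jv_j$. ∎

*Lemma 4:* Let $p>0$, $s=\min(1,p/2)$ and $q\le s$. If $Y=WH>0$ satisfies (5), then $\rho(Y)\le\kappa^{1/s}C_r\rho_1$.

*Proof:* Scaling $Y$ changes neither $P$, $Q$ and $\rho$ nor the validity of (5) with the given $\kappa$. So let $\|Y\|_p=1$ and $Z=xy^T$ with $\|x\|_p=\|y\|_p=1$. By (4) it suffices to prove

$$\Sigma:=\sum_{ij}Q_{ij}(x_iy_j/Y_{ij})^s\le\kappa\,C_r^s .$$

*Case $p<1$.* Insert $\sum_k\pi_{ijk}=1$ and use $Y_{ij}\ge W_{ik}H_{kj}$. Cauchy–Schwarz for each $k$, followed by (5), gives $\Sigma\le\kappa\sum_k(A_kA_k')^{1/2}$, where

$$A_k=\sum_{ij}P_{ij}\pi_{ijk}\frac{x_i^p}{W_{ik}^p}=\sum_{ij}x_i^pH_{kj}^p\pi_{ijk}^{1-p},\qquad A_k'=\sum_{ij}y_j^pW_{ik}^p\pi_{ijk}^{1-p}\le\sum_lW_{lk}^p .$$

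Hölder's inequality in $k$ yields

$$\sum_kA_kA_k'\le\sum_ix_i^p\sum_{lj}\sum_k(W_{lk}H_{kj})^p\pi_{ijk}^{1-p}\le\sum_ix_i^p\sum_{lj}Y_{lj}^p=1.$$

Thus $\Sigma\le\kappa\sqrt r$, as required.

For $p\ge1$, let $a_i$ and $a_j'$ be the $\ell_p$ norms of row $i$ and column $j$ of $Y$. Put $u=\sum_k\|h_k\|_pw_k$ and $v=\sum_k\|w_k\|_ph_k$. The triangle inequality and $\sum_k(\|w_k\|_p\|h_k\|_p)^p\le1$ give

$$u\ge a,\qquad v\ge a',\qquad\|u\|_p,\|v\|_p\le r^{1-1/p}.\tag{7}$$

*Case $1\le p\le2$.* Let $t=r^{1-p}$. The tangent to the concave function $y^{p-1}$ at $tu_iv_j$ shows that Lemma 3 applies with

$$\xi=u^{p-2},\qquad\eta=v^{p-2},\qquad T=t^{p-2}\big[(p-1)Y+(2-p)\,t\,uv^T\big].$$

By Hölder's inequality, $\sum_jY_{ij}(a_j')^{p-1}\le a_i$ and $\sum_iY_{ij}a_i^{p-1}\le a_j'$. The Schur test with the vectors $a^{p/2}$ and $(a')^{p/2}$ shows that $\big((a_ia_j')^{p/2-1}Y_{ij}\big)$ has spectral norm at most one. By (7), the same is true of the entrywise smaller matrix $\big((u_iv_j)^{p/2-1}Y_{ij}\big)$. The matrix $\big(t(u_iv_j)^{p/2}\big)$ also has norm at most one by (7). Therefore

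$$\sigma_T\le t^{p-2}=r^{(p-1)(2-p)}\le r^{2\tau}.$$

Set $f=(x/u)^{p/2}$ and $g=(y/v)^{p/2}$. Hölder's inequality gives

$$\Sigma\le\Big(\sum_{ij}\frac{Q_{ij}}{Y_{ij}}f_iu_i\,g_jv_j\Big)^{p/2}\Big(\sum_{ij}Q_{ij}f_ig_j\Big)^{1-p/2}.$$

The first sum is at most $\kappa\sigma_T$ by Lemma 3. By (5) and (7), the row and column sums of $Q$ are at most $\kappa u_i^p$ and $\kappa v_j^p$. So the second sum is at most $\kappa$ by Cauchy–Schwarz. Hence $\Sigma\le\kappa\sigma_T^{p/2}$.

*Case $2<p\le3$.* Let $\hat u,\hat v$ be the vectors of Lemma 2. Apply Lemma 3 with $T=Y$, $\xi=\hat u^{p-2}$ and $\eta=\hat v^{p-2}$. By Hölder's inequality,

$$\sigma_T^2\le\sum_{ij}Y_{ij}^2(\hat u_i\hat v_j)^{p-2}\le(\|\hat u\|_p\|\hat v\|_p)^{p-2},\qquad\sum_i\xi_ix_i^2\le\|\hat u\|_p^{p-2},$$

and similarly for $y$. Thus $\Sigma\le\kappa r^{(1-1/p)(p-2)}\le\kappa r^{2\tau}$.

*Case $p>3$.* For $M=Q/Y$, combining (5), Hölder's inequality and (7) gives

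$$(Mv)_i\le\kappa a_i^{p-1}\|v\|_p\le\kappa r^{1-1/p}a_i^{p-2}u_i,$$

and likewise for $M^Tu$. Since $\sum_ia_i^{p-2}x_i^2\le1$ and similarly for $y$, (6) gives $\Sigma\le\kappa r^{1-1/p}\le\kappa r^{2\tau}$. ∎

Lemma 1, and Lemma 4 with $\kappa=1$, prove all upper bounds in Theorem 1.

## IV. Proof of the Lower Bounds

We choose the factors first and the data afterwards. Replacing $B$ by $(1-\delta)B+\delta Y^{p-q}$ multiplies $G$ by $1-\delta$ and changes (4) continuously. So every example below can be approximated with positive data. For $q>0$, continuity also allows $Z$ in (4) to have zero entries.

### A. Unbounded cases

The all-ones matrix $Y$, with $r=1$, is stationary for $B=nI_n$.

If $p<0$, take $n=2$ and $Z=(1,t)^T(1,1/t)$. The numerator of (4) is one, and the denominator tends to zero as $t\to\infty$.

If $p>0$ and $q>p/2$, take $Z=e_1e_1^T$. Then (4) equals $n^{2/p-1/q}$, which is unbounded.

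If $q>1$, let $W=H^T$ have rows $(1,\delta),(1,1),(\delta,1)$ with $0<\delta<1$, and let $g=(1,-1-\delta,1)^T$. Then $W^Tg=0$. The positive data
$$B_{ij}=\big(Y_{ij}^{p-1}+g_ig_j/2\big)Y_{ij}^{1-q}$$
give $G=-gg^T/2$, so (3) holds. As $\delta\to0$, the sums $S_1=S_2$ have a positive finite limit, whereas $B_{13}\ge(2\delta)^{1-q}/2\to\infty$. So (4) is unbounded for $Z=e_1e_3^T$. This proves statement 1.

### B. Weighted families

Let $p>0$. Take finite families of nonnegative row vectors $w$ and column vectors $h$ in $\mathbb R^r$, with positive weights $\mu(w)$ and $\nu(h)$, such that $Y(w,h)=\langle w,h\rangle>0$. Suppose that $M(w,h)\ge0$ satisfies, for every $w$,

$$\sum_hM(w,h)\,h\le\mu(w)\sum_h\nu(h)\langle w,h\rangle^{p-1}h,\quad\text{with equality on the support of }w,\tag{8}$$

and that the corresponding condition holds for every $h$.

Use the rows $\mu(w)^{1/p}w$ and the columns $\nu(h)^{1/p}h$ as factors. Their product is $\tilde Y=(\mu\nu)^{1/p}Y$. For the data $B=(\mu\nu)^{-1/p}M\tilde Y^{1-q}$, condition (8) gives (3), and $Q$ is proportional to $M(w,h)Y(w,h)$.

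In the rest of this section, $\|F\|^p=\sum\mu(w)\nu(h)F(w,h)^p$. For $Z(w,h)=x(w)y(h)$, identity (4) has two consequences.

- (a) If $Z>0$ and $Z\ge Y$ on the support of $M$, then $\Lambda_r\ge\|Y\|/\|Z\|$.
- (b) If $q>0$, $Z\ge0$, and $Z\ge Y$ on a set of $Q$-mass $\vartheta$, then $\Lambda_r\ge\vartheta^{1/q}\|Y\|/\|Z\|$.

For uniform probability weights no rescaling is needed, and (a) also holds at $p=0$ with $\|\cdot\|$ the geometric mean.

### C. The case $0\le p<1$

Let $r=2N$ with $N\ge4$. For both rows and columns use the vectors $w_S=\mathbf 1_S+\delta\mathbf 1$, where $S$ runs over the $N$-subsets of $\{1,\dots,r\}$. Give each the weight $\theta=\binom{2N}{N}^{-1}$. Then
$$\langle w_S,w_T\rangle=\Delta+|S\cap T|,\qquad \Delta=2N\delta(1+\delta).$$
Choose $\delta\in(0,1)$ so that $\Delta=(\theta/2N)^{1/(1-p)}$.

The vector $J_S=\theta\sum_T\langle w_S,w_T\rangle^{p-1}w_T$ takes one value $J^{\rm in}$ on $S$ and one value $J^{\rm out}$ off $S$. For $k\in S$ we have $\langle w_S,w_T\rangle\ge w_T(k)$, so $J^{\rm in}\le2$. The term with $T$ complementary to $S$ gives $J^{\rm out}\ge\theta\Delta^{p-1}=2N$. Since all entries of all $w_T$ lie in $[\delta,1+\delta]$,

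$$N\le J^{\rm out}/J^{\rm in}\le(1+\delta)/\delta.\tag{9}$$

The average of $w_T$ over $|S\cap T|=j$ equals $j/N+\delta$ on $S$ and $1-j/N+\delta$ off $S$. Its outside-to-inside ratio is $(1+\delta)/\delta$ for $j=0$ and at most $N$ for $j=1$. By (9), $J_S$ is a nonnegative combination of these two averages, with coefficients independent of $S$. Thus (8) holds with equality for a symmetric $M$ supported on the pairs with $|S\cap T|\le1$. On these pairs $Y\le2$.

For random $S,T$, the size $|S\cap T|$ has mean $N/2$ and variance at most $N/4$, and vanishes with probability $\theta$. By Chebyshev's inequality,

$$\ln\|Y\|\ge\mathbb E\ln Y\ge\theta\ln\Delta+(1-4/N)\ln(N/4)=\ln N-O(1).$$

Applying (a) with $Z\equiv2$ proves statement 2.

Now let $p,q>0$. Add the $r$ vectors $e_k+\delta\mathbf 1$ to both families, each with weight one. This time fix $N$ and let $\delta\to0$.

For a row $w_S$, the new value $J^{\rm in}$ stays bounded and $J^{\rm out}\to\infty$. So (9) holds for small $\delta$, and we define $M$ on pairs $(w_S,w_T)$ as before.

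For the row $e_k+\delta\mathbf 1$, the right-hand side of (8) is $\Theta(1)$ at $k$ and has a common value $\Theta(\delta^{p-1})$ elsewhere. Its outside-to-inside ratio eventually lies between $\delta/(1+\delta)$ and $1+1/((r-1)\delta)$. These are the ratios of $e_k+\delta\mathbf 1$ itself and of the average of the other added vectors. So (8) holds for a symmetric choice of $M$ on pairs of added vectors. Put $M=0$ on mixed pairs.

For small $\delta$ we have $r\le\|Y\|^p\le3r$, and the rows $w_S$ contribute at least $N$ to this sum. By equality in (8), the pairs $(w_S,w_T)$ have $Q$-mass at least $1/6$. Apply (b) with $Z=2$ on these pairs and $Z=0$ elsewhere. We obtain $\Lambda_r\ge6^{-1/q}r^{1/p}/2$, which proves statement 3.

### D. The case $p>1$, $p\ne2$

We build rows and columns of four types. Much of $\|Y\|^p$ will come from pairs of adjacent types, on which the data vanish. All implied constants depend only on $p$ and $q$. Vectors are now functions on a finite set, and inner products are averages over that set. This changes only a common scale.

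*Step 1: Two profiles.* On $\{1,\dots,2n\}$ define

$$F_T=n\mathbf 1_T,\qquad f_l=\tfrac12+n\mathbf 1_{\{l\}},$$

where $T$ is a uniformly random two-element set and $l$ is an independent uniformly random point. Each function has average one, and has expectation one at every point. Moreover,

$$\langle F_T,f_l\rangle=\tfrac12+\tfrac n2\mathbf 1[l\in T].$$

Put $\lambda=((n+1)/2)^{p-1}$ and $\chi=(2n)^{\min(1,p-1)}$. Since $l\in T$ with probability $1/n$,

$$\lambda/2\le\mathbb E\langle F_T,f_l\rangle^p\le\lambda,\qquad\chi^{p/2}/\lambda=O(n^{-p\tau/2}).\tag{10}$$

The decay in the last estimate drives the construction. It disappears exactly at $p=1$ and $p=2$. Define

$$U_T=\mathbb E_l\big[\langle F_T,f_l\rangle^{p-1}f_l\big],\qquad V_l=\mathbb E_T\big[\langle F_T,f_l\rangle^{p-1}F_T\big].$$

Then $0\le U_T\le\lambda$, and $U_T$ is constant on $T$. The value $V_l(\omega)$ is the conditional expectation of $\langle F_T,f_l\rangle^{p-1}$ given $\omega\in T$. It equals $\lambda$ at $\omega=l$. Elsewhere it is a constant not less than $\max(\lambda/2n,\,2^{1-p})$. Hence $\lambda/\chi\le V_l\le\lambda$.

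*Step 2: Four types.* Fix positive integers $n_1,n_2$, with associated numbers $\lambda_1,\chi_1,\lambda_2,\chi_2$, and fix $L\ge1$. Let $\Omega$ consist of the points $\omega=(\omega_1,\omega_1',\omega_2,\omega_2')$ with $\omega_i,\omega_i'\in\{1,\dots,2n_i\}$.

A row profile $\phi$ of type $t$ is the random function in Table II. A column profile $\psi$ of type $t$ is defined in the same way, with primed and unprimed coordinates exchanged.

**TABLE II.** The four types.

| $t$ | weight $\mu_t$ | $\phi$ | $J_\phi$ | $R_t$ |
|---|---|---|---|---|
| 0 | $1$ | $1$ | $1$ | $1$ |
| 1 | $1$ | $F_T(\omega_1)$ | $1+\mu_2U_T(\omega_1)$ | $2$ |
| 2 | $1/\lambda_1$ | $f_l(\omega_1')F_T(\omega_2)$ | $V_l(\omega_1')+\mu_3U_T(\omega_2)$ | $(1+L)\chi_1$ |
| 3 | $L\lambda_1/\lambda_2$ | $f_l(\omega_2')$ | $\mu_2V_l(\omega_2')$ | $\chi_2$ |

A row profile and a column profile share a coordinate only if their types are $\{1,2\}$ or $\{2,3\}$. Their inner product is then of the form $\langle F_T,f_l\rangle$. All other inner products equal one. This gives the fourth column of the table, which lists

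$$J_\phi=\sum_{t':\,|t'-t|=1}\mu_{t'}\,\mathbb E_{\psi\text{ of type }t'}\big[\langle\phi,\psi\rangle^{p-1}\psi\big].$$

By Step 1, there is $m_t>0$ such that $m_t\le J_\phi\le m_tR_t$ for all $\phi$ of type $t$. Put

$$e_\phi=(J_\phi/m_t-1)\,\mathbf 1[\phi>0],\qquad\bar e_t=\mathbb E_\phi\big[\phi(\omega)e_\phi(\omega)\big].$$

By symmetry, $\bar e_t$ does not depend on $\omega$, and the analogous definitions for columns give the same number. For $t=0,1$, the function $e_\phi$ is constant on the support of $\phi$. For $t=2,3$, it takes its maximum on the part of the support where the argument of $f_l$ equals $l$. Since $\mathbb E_l[f_l(j)\mathbf 1[j=l]]\ge1/2$ at every point $j$,

$$\tfrac12\max e_\phi\le\bar e_t,\qquad\max e_\phi\le R_t-1.\tag{11}$$

*Step 3: Refinement.* Let $d_t=\lceil4R_t\rceil$. A *cross* in the $d_t\times d_t$ grid is the union of one row and one column. Any two crosses intersect. Each has density $1/K_t$, where

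$$K_t=d_t^2/(2d_t-1)\in[2R_t,5R_t].$$

Index the $r$ components by $(\omega,z_0,\dots,z_3)$, with $\omega\in\Omega$ and $z_t$ in the $t$-th grid. A row of type $t$ is

$$w(\omega,z)=\phi(\omega)\,K_t\,\mathbf 1[z_t\in\Gamma_\omega],$$

where the $\Gamma_\omega$ are independent uniformly random crosses. Each outcome $(\phi,\Gamma)$ is one row, with weight $\mu_t$ times its probability. Columns $h$ are defined likewise from $\psi$ and crosses $\Gamma'_\omega$.

For different types, $\langle w,h\rangle=\langle\phi,\psi\rangle$. For equal types, $0<\langle w,h\rangle\le K_t$. The columns of adjacent types therefore contribute exactly $\mu(w)J_\phi(\omega)$ to the right-hand side of (8).

*Step 4: Stationarity.* Couple a row and a column of the same type $t$ as follows. Draw $\phi,\psi,\Gamma$ independently. Then, independently for each $\omega$, set $\Gamma'_\omega=\Gamma_\omega$ with probability

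$$\zeta(\omega)=\frac{e_\phi(\omega)\,e_\psi(\omega)}{(K_t-1)\,\bar e_t},$$

and otherwise draw $\Gamma'_\omega$ afresh. Put $\zeta=0$ if $\bar e_t=0$. By (11), $\zeta\le2(R_t-1)/(K_t-1)\le1$. The coupling has the correct marginals and is symmetric in rows and columns. Under it,

$$\mathbb E[h(\omega,z)\mid w]=1+e_\phi(\omega)\,\frac{K_t\mathbf 1[z_t\in\Gamma_\omega]-1}{K_t-1}.$$

This equals $J_\phi(\omega)/m_t$ on the support of $w$ and is at most one elsewhere. Hence $m_t\,\mathbb E[h\mid w]\le J_\phi$, with equality on the support of $w$.

Define $M=0$ on pairs of adjacent types, and $M=\mu(w)\nu(h)\langle w,h\rangle^{p-1}$ on all other pairs. On pairs of equal type $t$, add $\mu_tm_t$ times the law of the coupling. The added part balances the contribution of the adjacent types, so (8) holds for rows. By symmetry it holds for columns.

*Step 5: Comparison with rank one.* Let $Z=\sqrt{K_tK_{t'}}$ on pairs of types $(t,t')$. Then $Z\ge Y$ on the support of $M$. By (10) and Table II,

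$$\|Z\|^{p/2}=\sum_t\mu_tK_t^{p/2}=O\big(1+L^{p/2}n_1^{-p\tau/2}+L\,n_1^{p-1}n_2^{-p\tau/2}\big).$$

The pairs of types $(2,3)$ and $(3,2)$ give $\|Y\|^p\ge\mu_2\mu_3\lambda_2=L$. Take

$$n_1=\lceil L^{1/\tau}\rceil,\qquad n_2=\big\lceil(Ln_1^{p-1})^{2/(p\tau)}\big\rceil.$$

Then $\|Z\|=O(1)$, and $r=|\Omega|\prod_td_t^2$ is at most a constant times a fixed power of $L$. By (a), $\Lambda_r\ge cL^{1/p}$. Monotonicity in $r$ now gives $\Lambda_r\ge cr^a$ for some $a(p)>0$.

If $q>0$, omit type 3, the coordinates $\omega_2,\omega_2'$ and the factor $F_T$ in type 2, and set $L=0$. Steps 2–4 are otherwise unchanged. Now $r=O(n_1^2\chi_1^2)=O(n_1^4)$. Let $Z=K_2$ on pairs of types $(2,2)$ and $Z=0$ elsewhere. By (10),

$$\|Z\|^p=\mu_2^2K_2^p=O(n_1^{-p\tau}).$$

Each pair of different types contributes at most one to $\|Y\|^p$, and the pair $(t,t)$ contributes at most $\mu_t^2K_t^p=O(1)$. Thus $1\le\|Y\|^p=O(1)$.

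By the equality in Step 4, the added part of $M$ on type 2 contributes $\mu_1\mu_2\,\mathbb E\langle F_T,f_l\rangle^p\ge1/2$ to $\sum M(w,h)Y(w,h)=\|Y\|^p$. So the pairs of types $(2,2)$ have $Q$-mass bounded away from zero. By (b), $\Lambda_r\ge cn_1^\tau$, and monotonicity gives $\Lambda_r\ge cr^{\tau/4}$ for all $r$. This completes the proof of Theorem 1. ∎

## V. Proof of Theorem 2

Let $(W,H)\in\mathcal S_\epsilon$. Then $GH^T\ge0$ and $W^TG\ge0$, and an entry of these gradients vanishes unless the corresponding variable equals $\epsilon$. So (5) holds. By Lemmas 2 and 4, it remains to show that $\kappa=1+O(\epsilon^{\min(1,p)})$.

We have $S_1-S_2=\sum_kg_k$, where

$$g_k=\sum_iW_{ik}(GH^T)_{ik}=\sum_jH_{kj}(W^TG)_{kj}\ge0.$$

The first expression is at most $\sum_{i:W_{ik}=\epsilon}\sum_j\epsilon H_{kj}Y_{ij}^{p-1}$.

- For $p\ge1$, Hölder's inequality bounds this by $\epsilon m^{1/p}\|h_k\|_p\|Y\|_p^{p-1}$.
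- For $p<1$, the inequality $Y_{ij}\ge\epsilon H_{kj}$ bounds it by $m\epsilon^p\|h_k\|_p^p$.

The second expression obeys the same bounds with $n$ and $w_k$ in place of $m$ and $h_k$. Taking geometric means and using $\|w_k\|_p\|h_k\|_p\le\|Y\|_p$, we obtain

$$0\le1-\frac1\kappa\le r\Big(\epsilon\,(mn)^{1/(2p)}\,\|Y\|_p^{-1/2}\Big)^{\min(1,p)}.\tag{12}$$

Finally, $\|Y\|_p$ is bounded below independently of $\epsilon$. If $q\le0$, this follows from

$$\|Y\|_p^p=S_1\ge S_2\ge\|Y\|_p^q\sum_{ij}B_{ij}.$$

If $q>0$, Lemma 4 gives $\rho(Y)\le(S_1/S_2)^{1/q}C_r\rho_1$. Cancelling $S_2^{-1/q}$ on both sides leaves

$$\|Y\|_p^{p/q-1}\ge(mn)^{-1/p}\Big(\sum_{ij}B_{ij}\Big)^{1/q}\Big/(C_r\rho_1).$$

In both cases (12) yields the required estimate. ∎

## VI. Conclusion

For two-term error functions with $q<p$ and an unweighted first term, we have determined when a stationary point with positive product must be at least as good as the best rank-one approximation, and when its loss is bounded in terms of $r$ alone. The two error functions of Lee and Seung are the only $\beta$-divergences with the first property.

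Two questions remain open. In the bounded cases with $p>1$ and $p\ne2$, the exact growth exponent of $\Lambda_r$ is not determined, although for $q>0$ our bounds fix it within a factor of eight. Also, our examples are stationary points, and we have not shown that they can be made local minimizers.
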